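# Stability of Speculative Queueing Networks with Repeated Timeouts and General Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In a speculative queueing network, a job that runs past a timeout is stopped and sent to a randomly chosen server. Anselmi and Walton proved that nominal loads below one imply stability when each job times out at most once, re-routing ignores the server just left, and scheduling is head-of-the-line. We give an explicit sufficient condition for stability that needs none of these three restrictions and holds under every work-conserving discipline. We assume Poisson arrivals, routing probabilities that depend only on a job's own past route, and finite means for a job's total work and number of executions. The condition reduces to the nominal one, which is also necessary, in the original model and in several multi-level versions of it. For symmetric networks it also covers join-idle-queue.

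Three further results show where the nominal condition fails. With two levels of server-dependent timeouts, it can fail under a static priority rule. For a symmetric network that always re-routes to a different server, we find the exact region, smaller than the nominal one, in which all disciplines are stable. Finally, joining the shortest of $d\ge2$ among $N>d^2$ queues can destabilize a subcritical symmetric network under a coordinated, time-varying priority rule.

## 1 Introduction

A slow job in a computing cluster is often the victim of the machine it runs on, and a second attempt elsewhere may be much faster. Speculation exploits this by stopping the job after a timeout and dispatching it again. It can lower the load on the cluster. It also creates feedback, and a network with feedback can be unstable even though every server has load below one [15].

Anselmi and Walton [1] introduced a queueing model of speculation and proved that this does not happen in their model [1, Theorem 1]. Their theorem has three restrictions:

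- the second execution of a job always runs to completion;
- its server is drawn independently of the first server;
- the discipline is head-of-the-line, meaning that jobs of the same class are served in order of arrival.

They expected their results to extend to several levels of speculation. They also expected join-idle-queue and join-the-shortest-queue-$d$ routing, written JSQ($d$), to leave the stability region unchanged. We strengthen their theorem and examine both expectations.

### 1.1 Model, Results and Contributions

We keep the Poisson arrivals and heterogeneous servers of [1]. A job may now time out any number of times, its successive requirements may be arbitrarily dependent, and its routing may depend on the servers it has visited. The scheduler may know all job sizes and coordinate the servers. Only first moments are assumed.

Our main result, Theorem 1, states that the network is stable under every work-conserving discipline if first executions leave spare capacity at each server and an explicit number $\Gamma$ is below one. It also bounds the mean time to empty, uniformly over disciplines.

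Corollary 1 lists cases in which this is exactly the nominal condition. They include the model of [1], and networks with any number of levels, common timeouts, and uniform or speed-proportional routing. They also include join-idle-queue in symmetric networks.

We then show that the nominal condition does not extend to three neighboring models.

- **Server-dependent timeouts.** Two servers and three executions per job suffice for instability under uniform routing and a static priority rule (Theorem 2). The unrestricted multi-level version of [1, Theorem 1] is therefore false.
- **Re-routing to a different server.** In a symmetric network with $N$ servers, let $a$ and $b$ be the loads due to first and later executions. All disciplines of Section 3.2 are stable if and only if $a+\frac{N}{N-1}b<1$ (Theorem 3). Here Theorem 1 is sharp although it differs from the nominal condition.
- **JSQ($d$).** For $d\ge2$ and $N>d^2$, there is a subcritical symmetric network with one timeout that JSQ($d$) makes unstable under a coordinated head-of-the-line discipline (Theorem 4).

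### 1.2 Organization

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the stability theorem, and Section 5 gives its limits and their consequences for design. Section 6 concludes. The proofs follow the references.

## 2 Literature Review

The closest result is [1, Theorem 1]. Its proof uses the fluid limit criterion [2, 5], which is formulated for finitely many classes served head-of-the-line, and a maximum of linear Lyapunov functions in the manner of Dai and Weiss [9]. Our potential is a smoothed relative of that maximum. Exponential smoothing is standard, for instance in balanced allocations [14]. We apply it to the stochastic network itself, because the fluid criterion covers neither infinitely many levels nor general disciplines.

Stability under all work-conserving disciplines is often called global stability. It is characterized for two-station fluid networks in [8], and [16] discusses what is known for more stations. The note [11] treats exponential service with class-independent routing.

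Less is known outside the head-of-the-line class. With Poisson arrivals and static routing, processor sharing and preemptive last-in-first-out are covered by product-form theory [10]. With renewal arrivals, the latter can be unstable [4].

Without feedback, subcritical JSQ networks are stable under all non-idling disciplines [3]. JSQ variants of generalized Jackson networks are studied in [6], where fluid models are also used to disprove positive recurrence. Join-idle-queue was introduced in [12].

Our negative results adapt known mechanisms. Theorem 2 embeds the blocking of Rybko and Stolyar [15] in a network with uniform routing. Its proof and that of Theorem 3 use the idea of a virtual station [8]. Centralized destabilizing policies, like the one in Theorem 4, appear in [7].

## 3 Multi-Level Speculative Queueing Network

There are $N$ servers with infinite buffers and speeds $\mu_i>0$. Jobs arrive as a Poisson process of rate $\Lambda=\lambda N$.

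### 3.1 Dynamics and Assumptions

Each job carries a sequence $\eta=(\eta_1,\eta_2,\dots)$ of nonnegative requirements. These sequences are i.i.d. across jobs, and the joint law within a job is arbitrary.

The $k$-th execution of a job, if it takes place at server $i$, has timeout $\tau_{k,i}\in[0,\infty]$. It therefore uses work
$$w_{k,i}=\eta_k\wedge\mu_i\tau_{k,i}.$$
If $\eta_k\le\mu_i\tau_{k,i}$, the job then leaves. Otherwise it is dispatched for execution $k+1$.

The server $\ell_k$ of execution $k$ is drawn at the moment of dispatch, from a fresh uniform random variable. It equals $i$ with probability
$$p_{k,i}=p_{k,i}(\ell_1,\dots,\ell_{k-1}).$$
The model of [1] is the case where $\tau_{2,i}=\infty$ and $p_{2,i}$ does not depend on $\ell_1$.

Let $K$ be the number of executions of a job and $L=\sum_{k\le K}w_{k,\ell_k}$ its total work. Throughout, we assume that
$$\mathbb E[K+L]<\infty .$$

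By *idle diversion* we mean that, after drawing $\ell_k$, the dispatcher may send the job to any empty server instead. Join-idle-queue is an example, with either full or partial knowledge of the empty servers. Idle diversion is used only where we say so, and only under the following assumption.

**Assumption 1.** For every $k\ge1$, the product $\mu_i\tau_{k,i}$ does not depend on $i$, and the probabilities $p_{k,i}$ do not depend on the past route.

Under Assumption 1, $K$ and the work of each execution depend on $\eta$ alone.

### 3.2 Scheduling Disciplines

A *discipline* is any measurable rule for dividing each server's capacity among its jobs such that a nonempty server works at full speed. The discipline and the diversion rule may use the whole history, the sequences $\eta$ of all jobs that have arrived, and independent randomness. They cannot see future arrivals or routing draws not yet made.

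Simultaneous events are handled one at a time, with an external arrival dispatched first. We also allow a server to keep a finished execution for as long as it has other work. This enlarges the class covered by Theorem 1. Among the negative results, it is used only to break exact ties in Theorem 3.

### 3.3 Further Notation

Let $Q_i(t)$ be the number of jobs at server $i$ and $|Q|=\sum_iQ_i$. Let $W_i(t)$ be the remaining work of their current executions. Let $T$ be the first time the network is empty.

An initial condition $x$ is a finite, possibly random, set of jobs with their requirements, past routes and attained service. We write $\|x\|$ for the expected sum of their remaining work and their number of remaining executions, current ones included. For a network started empty, $\zeta$ denotes the end of the first busy period.

The *mark* of a job consists of $\eta$ and all its routing variables. Let $(\mathcal H_t)$ be the filtration generated by the history and by the full marks of the jobs that have arrived. For any stopping time $\sigma$ of this filtration and any nonnegative function $f$ of the mark, the compensation formula for Poisson processes gives
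$$\mathbb E\sum_{\text{jobs arriving in }(0,\sigma]}f=\Lambda\,\mathbb E[\sigma]\,\mathbb E[f].\tag{1}$$

## 4 Stability

**Definition 1.** The network is *stable* if $\mathbb E[T]<\infty$ whenever $\|x\|<\infty$. It is *unstable* if $\mathbb E[\zeta]=\infty$.

Suppose, as in [1], that the network is a Markov process with a single empty state and that every state has $\|x\|<\infty$. The empty state is then an accessible atom. Hence stability implies positive Harris recurrence, and instability rules it out.

### 4.1 A General Criterion

The nominal load of server $i$, and the capacity left there by first executions, are
$$\rho_i=\frac{\Lambda}{\mu_i}\,\mathbb E\sum_{k=1}^Kp_{k,i}w_{k,i},\qquad c_i=\mu_i-\Lambda\,\mathbb E[p_{1,i}w_{1,i}].$$
When all the $c_i$ are positive, define
$$\Gamma=\Lambda\,\mathbb E\sum_{k=2}^K\max_i\frac{p_{k,i}w_{k,i}}{c_i}.\tag{2}$$

**Theorem 1.** *Suppose that $c_i>0$ for all $i$ and that $\Gamma<1$. There is a constant $C$ such that, for every discipline and every initial condition,*
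$$\mathbb E[T]\le C\,(1+\|x\|).$$
*In particular, the network is stable. Under Assumption 1, the same bound holds with any idle diversion rule.*

To compare this with the nominal condition, note that
$$\Lambda\,\mathbb E\sum_{k=2}^K\frac{p_{k,i}w_{k,i}}{c_i}=1-\frac{\mu_i(1-\rho_i)}{c_i}.\tag{3}$$
The nominal condition is thus obtained by moving the maximum in (2) outside the sum and the expectation.

### 4.2 When the Nominal Load Decides

The two conditions agree whenever a single server always attains the maximum in (2).

**Corollary 1.** *In each case below, the network is stable under every discipline if $\max_i\rho_i<1$, and unstable under every discipline otherwise.*

*(a) For $k\ge2$, $p_{k,i}=p_i$ and $\mu_i\tau_{k,i}=\theta_k$, for constants $p_i$ and $\theta_k\in[0,\infty]$. The routing and timeouts of first executions are arbitrary.*

*(b) The timeouts are common to all servers, $\tau_{k,i}=\tau_k$. Either $p_{k,i}=1/N$ for all $k$, or $p_{k,i}=\mu_i/\sum_j\mu_j$ for all $k$.*

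*(c) Assumption 1 holds, $p_{k,i}=\mu_i/\sum_j\mu_j$, and any idle diversion rule is used.*

Case (a) with $\theta_2=\infty$ contains [1, Theorem 1] and removes its head-of-the-line assumption.

## 5 Timeout and Routing Design

Call the network *symmetric* if $\mu_i=1$, $\tau_{k,i}=\tau_k$ and, unless stated otherwise, routing is uniform. In that case we write $w_k=\eta_k\wedge\tau_k$ and
$$a=\lambda\,\mathbb E[w_1],\qquad b=\lambda\,\mathbb E\sum_{k=2}^Kw_k,\qquad\rho=a+b.$$

### 5.1 Common vs Server-Dependent Timeouts

Repeated timeouts can matter a great deal. Take a symmetric network with i.i.d. requirements $\eta_k$ and $\tau_k=\tau<\infty$, where $\mathbb P(\eta_1\le\tau)>0$. By Corollary 1, it is stable exactly when
$$\lambda\,\frac{\mathbb E[\eta_1\wedge\tau]}{\mathbb P(\eta_1\le\tau)}<1.$$
The ratio is the restart cost familiar from Las Vegas algorithms [13]. It is finite even if $\mathbb E[\eta_1]=\infty$, in which case any scheme with finitely many timeouts has infinite load.

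In [1], each server may choose its timeout freely. That freedom cannot be extended to the next level, even in the $S\&X$ model used in [1]. In that model $\eta_k=S_kX$, where the slowdowns $S_k$ are i.i.d. and independent of $X$.

**Theorem 2.** *There is a network with two servers, uniform routing, at most three executions per job and bounded $S\&X$ requirements that has $\rho_1,\rho_2<4/5$ and is unstable. Its timeouts depend on the server and the level. Its discipline gives later executions preemptive priority over first executions, and is first-come first-served within each of these two groups.*

### 5.2 Re-routing to a Different Server

Uniform routing can return a job to the server it has just left. The natural remedy has a cost, which we compute exactly.

Under *longest remaining processing time* (LRPT), a server shares its capacity among the executions with the most remaining work. All executions of a busy period then end together. If several servers run out of work at the same instant, we let them release their jobs one server at a time. A server that receives new work before its turn keeps its jobs.

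**Theorem 3.** *Consider a symmetric network with $N\ge2$ and any number of levels. Suppose that a timed-out job joins a server chosen uniformly among the $N-1$ others. The network is stable under every discipline if and only if*
$$a+\frac N{N-1}\,b<1.\tag{4}$$
*If (4) fails, it is unstable under LRPT with the tie rule above.*

**Remark 1.** Suppose instead that $K\le N$ and that each job is routed uniformly among the servers it has never visited. Theorem 1 gives stability under every discipline when
$$\lambda\,\mathbb E\sum_{k=1}^K\frac N{N-k+1}\,w_k<1.$$

### 5.3 Join-Idle-Queue vs Join-the-Shortest-Queue

By Corollary 1, a symmetric network with $\rho<1$ is stable under every discipline, both with uniform routing and with join-idle-queue.

Under JSQ($d$), each dispatch samples $d$ distinct servers uniformly and picks one with the fewest jobs, breaking ties at random. This rule does not have the same guarantee.

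**Theorem 4.** *Let $d\ge2$ and $N>d^2$. There is a symmetric network with at most two executions per job and $\rho<1$ that is unstable under JSQ($d$) and a suitable head-of-the-line discipline. The discipline switches each server between two priority orders, using timers and the numbers of first and second executions in the network.*

The discipline lets short executions accumulate at one server. That server looks congested and so receives no work, while its actual workload runs out.

## 6 Conclusions

One explicit condition gives stability for any number of speculation levels and every work-conserving discipline. It is exact in the settings of Corollary 1 and Theorem 3. Theorems 2 and 4 show that the two extensions anticipated in [1] both need restrictions.

We leave the following questions open.

- We do not claim that $\Gamma<1$ is necessary in general. What is the exact region for arbitrary timeouts and routing?
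- Can the instabilities of Theorems 2 and 4 occur under first-come first-served?
- Does the large-system response time formula [1, Conjecture 1] hold? It is not addressed here.

## Proof of Theorem 1

Assume $\|x\|<\infty$, fix $t>0$ and put $\sigma=T\wedge t$. Let
$$c_*=\min_ic_i,\qquad\mu_*=\min_i\mu_i,\qquad\epsilon=(1-\Gamma)/4.$$
No constant below depends on $t$, $x$, the discipline or the diversion rule.

We first bound $\mathbb E[\sigma]$ in terms of the time spent with few jobs. We then show that little such time can pass before the network empties.

**The potential.** For $\alpha,\delta>0$, let
$$e(w)=\frac\delta{c_*}+\min\Big\{\frac{w+\delta}{c_*},\ \alpha\Big(\frac{w+\delta}{c_*}\Big)^2\Big\}.$$
Choose $\delta$ so that $\Lambda\delta\,\mathbb E[K]/c_*\le\epsilon$. Summed over the executions of a job, the second term of $e$ is at most $(L+\delta K)/c_*$, and it tends to zero with $\alpha$. By dominated convergence, we can choose $\alpha$ so that
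$$\Lambda\,\mathbb E\sum_{k=1}^Ke(w_{k,\ell_k})\le2\epsilon.\tag{5}$$

Define
$$y_i=\frac{W_i+\delta Q_i}{c_i},\qquad\Phi(y)=\frac1\alpha\log\frac{\sum_ic_i\exp(\alpha y_i)}{\sum_ic_i},\qquad\pi_i=\partial_i\Phi=\frac{c_i\exp(\alpha y_i)}{\sum_jc_j\exp(\alpha y_j)}.$$
The term $\delta Q_i$ accounts for jobs whose executions are almost finished. We have $0\le\Phi\le\max_iy_i$, the $\pi_i$ are positive and sum to one, and $0\le\partial_i^2\Phi\le\alpha$.

Raising $y_i$ by $z\ge0$ therefore raises $\Phi$ by at most $\pi_iz+\min\{z,\alpha z^2\}$. It follows that dispatching an execution of work $w$ to the drawn server $i$ raises $\Phi$ by at most
$$\frac{\pi_iw}{c_i}+e(w),\tag{6}$$
where $\pi$ is evaluated just before the dispatch.

Suppose that the job is diverted to an empty server $j$. Then $y_j=0$, so $\pi_j/c_j\le\pi_i/c_i$, and $w$ is unchanged by Assumption 1. Thus (6) still holds, with $i$ the drawn server.

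Removing a job from a server lowers $\Phi$. Between events, $\Phi$ decreases at rate $\sum_{i:Q_i>0}\pi_i\mu_i/c_i$. Almost surely there are finitely many events in $[0,t]$.

**The drift.** We bound the expected sum of (6) over all dispatches up to time $\sigma$, in three parts.

1. For first executions, the terms $\pi_iw/c_i$ have, by compensation, expected sum
$$\mathbb E\int_0^\sigma\sum_i\pi_i\frac{\mu_i-c_i}{c_i}\,ds=\mathbb E\int_0^\sigma\sum_i\frac{\pi_i\mu_i}{c_i}\,ds-\mathbb E[\sigma].$$

2. For an execution $k\ge2$, condition on the information that Section 3.2 makes available just before its draw. This determines $\pi$, the $p_{k,i}$, the $w_{k,i}$, and whether the dispatch occurs by time $\sigma$. The conditional mean of the term $\pi_iw/c_i$ is
$$\sum_i\pi_i\frac{p_{k,i}w_{k,i}}{c_i}\le\max_i\frac{p_{k,i}w_{k,i}}{c_i}.$$
The right side is a function of the job's mark. Sum it over all executions $k\ge2$ of the jobs arriving in $(0,\sigma]$, including executions dispatched after $\sigma$. By (1), the expectation is $\Gamma\,\mathbb E[\sigma]$. The initial jobs contribute at most $\|x\|/c_*$, as one sees by bounding the maximum by the sum.

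3. By (1) and (5), the terms $e(w)$ have expected sum at most $2\epsilon\,\mathbb E[\sigma]$, plus a constant times $\|x\|$ for the initial jobs.

The initial value of $\Phi$ also has mean at most a constant times $\|x\|$. Since $\Phi\ge0$ at time $\sigma$ and $1-\Gamma-2\epsilon=2\epsilon$, we obtain
$$2\epsilon\,\mathbb E[\sigma]\le C_1\|x\|+\mathbb E\int_0^\sigma\sum_{i:Q_i=0}\frac{\pi_i\mu_i}{c_i}\,ds.$$

An empty server has $y_i=0$. With $D=\sum_i\mu_i/c_*$, the integrand is therefore at most
$$D\exp\big(-\alpha\max_jy_j\big)\le D\exp\Big(-\frac{\alpha\delta|Q|}{N\max_jc_j}\Big).$$
Choose an integer $m$ such that this is at most $\epsilon$ whenever $|Q|>m$. Then
$$\epsilon\,\mathbb E[\sigma]\le C_1\|x\|+D\,\mathbb E\int_0^\sigma\mathbb I_{\{|Q(s)|\le m\}}\,ds.\tag{7}$$

**The time spent with few jobs.** Call $L$ the *size* of a job. For an initial job, the size is its total remaining work at time $0$. The sizes of the jobs present at time $s$ are $\mathcal H_s$-measurable.

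Set $M_0=0$. For $j=0,\dots,m$ in turn, put $h_j=1+mM_j/\mu_*$ and choose $M_{j+1}>M_j$ so that
$$\frac{h_j\exp(\Lambda h_j)}{\mu_*}\,\Lambda\,\mathbb E\big[L\,\mathbb I_{\{L>M_{j+1}\}}\big]\le\frac\epsilon{2D(m+1)}.\tag{8}$$
This is possible because $\mathbb E[L]<\infty$.

Let $A_j(s)$ be the event that $s<\sigma$, that $|Q(s)|\le m$, and that no job present at time $s$ has size in $(M_j,M_{j+1}]$. There are $m+1$ disjoint intervals, so these events cover $\{s<\sigma,\ |Q(s)|\le m\}$.

Let $B_j(s)$ be the work done by time $s\wedge\sigma$ on jobs of size greater than $M_{j+1}$. By (1),
$$\mathbb E[B_j(\infty)]\le\|x\|+\Lambda\,\mathbb E[\sigma]\,\mathbb E\big[L\,\mathbb I_{\{L>M_{j+1}\}}\big].\tag{9}$$

Suppose that $A_j(s)$ occurs, that no job arrives in $(s,s+h_j]$, and that $\sigma>s+h_j$. The network is nonempty throughout this interval, so it does work at least $\mu_*h_j=\mu_*+mM_j$. At most $mM_j$ of that work goes to jobs of size at most $M_j$. Hence $B_j(s+h_j)-B_j(s)\ge\mu_*$.

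Arrivals after time $s$ are independent of $\mathcal H_s$. Therefore
$$\exp(-\Lambda h_j)\,\mathbb P(A_j(s))\le\mathbb P(s<\sigma\le s+h_j)+\frac{\mathbb E[B_j(s+h_j)-B_j(s)]}{\mu_*}.$$
Integrating over $s\ge0$ gives
$$\int_0^\infty\mathbb P(A_j(s))\,ds\le h_j\exp(\Lambda h_j)\Big(1+\frac{\mathbb E[B_j(\infty)]}{\mu_*}\Big).$$
Summing over $j$ and using (8) and (9), we find
$$\mathbb E\int_0^\sigma\mathbb I_{\{|Q(s)|\le m\}}\,ds\le C_2(1+\|x\|)+\frac\epsilon{2D}\,\mathbb E[\sigma].$$

Substitute this into (7). Since $\mathbb E[\sigma]\le t$ is finite, we may rearrange to get
$$\frac\epsilon2\,\mathbb E[\sigma]\le C_1\|x\|+DC_2(1+\|x\|).$$
Letting $t\to\infty$ completes the proof. ∎

## Proof of Corollary 1

Suppose that all $\rho_i<1$. Then $c_i\ge\mu_i(1-\rho_i)>0$. By (3) and Theorem 1, it suffices to find one server that always attains the maximum in (2).

In cases (a) and (c), $w_{k,i}$ does not depend on $i$ for $k\ge2$. Any server maximizing $p_{2,i}/c_i$ will do.

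In case (b) with uniform routing, put $s_{k,i}=(\eta_k/\mu_i)\wedge\tau_k$. Then
$$\frac{p_{k,i}w_{k,i}}{c_i}=\frac{s_{k,i}}{N(1-\lambda\mathbb E[s_{1,i}])},$$
which is largest at a slowest server. With speed-proportional routing,
$$\frac{p_{k,i}w_{k,i}}{c_i}=\frac{\eta_k\wedge\mu_i\tau_k}{\sum_j\mu_j-\Lambda\mathbb E[\eta_1\wedge\mu_i\tau_1]},$$
which is largest at a fastest server.

Conversely, suppose that $\mathbb E[\zeta]<\infty$. Every job that arrives by time $\zeta$ is served in full during the first busy period, whose mean length is $\mathbb E[\zeta]-1/\Lambda$. Without diversion, (1) gives
$$\rho_i\,\mathbb E[\zeta]\le\mathbb E[\zeta]-1/\Lambda,$$
so $\rho_i<1$. In case (c), every $\rho_i$ equals $\Lambda\mathbb E[L]/\sum_j\mu_j$, and the same argument applies to the total work. ∎

## Proof of Theorem 2

Let $n$ be large. Take $\Lambda=1$, $\mu_1=2n^3/3$ and $\mu_2=n^2/3$. Let
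$$S_k=\begin{cases}n^4&\text{w.p. }n^{-2},\\1&\text{otherwise,}\end{cases}\qquad X=\begin{cases}1/2&\text{w.p. }1/n,\\n^2&\text{w.p. }1/n,\\1&\text{otherwise.}\end{cases}$$
The timeouts are given by
$$\mu_1\tau_{1,1}=\tfrac12,\qquad\mu_2\tau_{1,2}=1,\qquad\tau_{2,1}=\infty,\qquad\mu_2\tau_{2,2}=n^4,\qquad\tau_{3,i}=\infty.$$

**The loads.** A first execution uses work at most $1$. It times out with probability $1-O(1/n)$ at server 1 and $O(1/n)$ at server 2, and it always times out if $X=n^2$. Thus
$$\mathbb P(K\ge2)=\tfrac12+O(1/n),\qquad\mathbb E[X\,\mathbb I_{\{K\ge2\}}]=n+O(1).$$
Also $\mathbb E[S_k]=n^2+O(1)$. Second executions therefore bring work to servers 1 and 2 at the respective rates
$$\tfrac12\,\mathbb E[S_2]\,\mathbb E[X\,\mathbb I_{\{K\ge2\}}]\sim\frac{n^3}2,\qquad\tfrac12\,\mathbb E[(S_2X\wedge n^4)\,\mathbb I_{\{K\ge2\}}]\sim\frac{n^2}4.$$
A third execution requires $X=n^2$ and $S_2=n^4$. Third executions thus bring work at rate at most $n^{-3}\cdot n^2\,\mathbb E[S_3]=O(n)$. Hence $\rho_1,\rho_2\to3/4$ as $n\to\infty$.

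**Instability.** Consider two sets of second executions, both with $S_2=n^4$:

- $\mathcal A$ consists of those with $X=n^2$, $\ell_1=2$ and $\ell_2=1$;
- $\mathcal B$ consists of those with $X=1$, $\ell_1=1$ and $\ell_2=2$.

Suppose that $\mathbb E[\zeta]<\infty$. By (1), the expected times spent serving these sets in $[0,\zeta]$ are, respectively,
$$\frac{n^{-3}n^6}{4\mu_1}\,\mathbb E[\zeta]=\frac38\,\mathbb E[\zeta],\qquad\frac{(1-2/n)\,n^{-2}n^4}{4\mu_2}\,\mathbb E[\zeta]=\frac34\Big(1-\frac2n\Big)\mathbb E[\zeta].$$

While a member of $\mathcal A$ is present, server 1 serves no first execution and so creates no member of $\mathcal B$. Likewise, while a member of $\mathcal B$ is present, server 2 creates no member of $\mathcal A$. Members of the two sets can thus be present together only if they were dispatched at the same instant.

Delete from $\mathcal B$ each execution dispatched at the same instant as a member of $\mathcal A$. At any instant, at most one first execution ends at server 2. The variable $S_2$ of that job has not yet affected the network, and it is independent of the other job's mark. The deletion therefore removes at most a fraction $n^{-2}$ of the expected service time of $\mathcal B$.

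The remaining members of $\mathcal B$ are never served at the same time as a member of $\mathcal A$. Consequently
$$\frac38+\frac34\Big(1-\frac2n\Big)\big(1-n^{-2}\big)\le1.$$
The left side tends to $9/8$, so this is false for large $n$. ∎

## Proof of Theorem 3

If (4) holds, then $c_i=1-a>0$ and
$$\Gamma=\frac{Nb}{(N-1)(1-a)}<1.$$
Theorem 1 gives stability under every discipline.

Now use LRPT and suppose that $\mathbb E[\zeta]<\infty$. Place a token at server 1. Whenever the server with the token is about to release jobs, first move the token to another server. The token has no effect on the network. It has two properties.

First, a server releases jobs only when its workload is zero. Its workload stays zero during the release, because no released job returns to it directly. Hence all work sent to a server while it has the token is done before the token leaves. The total of such work in $[0,\zeta]$ is thus at most the length of the busy period.

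Second, a timed-out job is never dispatched from the server with the token. Given the past, it goes to that server with probability $1/(N-1)$. A first execution goes there with probability $1/N$.

Taking expectations and using (1), we get
$$\Big(a+\frac N{N-1}\,b\Big)\mathbb E[\zeta]\le\mathbb E[\zeta]-\frac1\Lambda.$$
This implies (4). ∎

## Proof of Theorem 4

**The network.** Since $N>d^2$, we can choose $0<\delta<1/4$ and $0<a\le1/(2dN)$ so small that, with $m=(d+1)\delta+d/2$,
$$\kappa:=\frac12-(2d+1)\delta-\Big(a+\frac dN\Big)m>0.$$
Put $t_1=1+2N(N+1)$. Choose $b\in[1-1/N,\,1-a)$, with $\rho=a+b$ so close to one that both factors below are positive and
$$g:=\big(1-N(1-\rho)t_1\big)\Big(1+\frac\kappa N-2(1-\rho)\Big)>1.\tag{10}$$
Finally, take $\lambda>2N/\delta$, $\tau=a/\lambda$ and $q=b/\lambda$.

Let $\tau_1=\tau$, $\tau_2=\infty$ and $\eta_2=1$. Let $\eta_1$ equal $2\tau$ with probability $q$ and $\tau$ otherwise. Every first execution then needs work $\tau$ and times out with probability $q$. The nominal load is $\rho$.

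**The discipline.** Let $U_i$ and $V_i$ count the first and second executions at server $i$, so that $Q_i=U_i+V_i$. Put
$$Z=\sum_i\big(V_i+(q+\tau)U_i\big).$$
A server *passes* if it gives preemptive priority to first executions, and *holds* if it gives preemptive priority to second executions. Each of the two classes is served in order of arrival.

The discipline runs in rounds. A round that starts with $Z=z$ has four phases.

1. All servers pass, for time $t_1z$. Let $v$ be the value of $Z/N$ at the end of this phase.
2. All servers hold, for time $\delta v$.
3. Server $N$ holds and the others pass, for time $(1-2\delta)v$.
4. Server $N$ passes and the others hold, for time $v/2$.

The next round then starts. If the network empties, the round stops, and a new one starts at the next arrival.

**Fluid limits.** Take any sequence of starting states with $z\to\infty$. Run one round from each, ignoring the stopping rule, and divide time and space by $z$. Use for all of them the same arrival process, the same i.i.d. sequence of timeout outcomes, and the same two i.i.d. sequences of $d$-samples, one for each class.

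Let $A_i$ and $B_i$ count the first and second executions dispatched to server $i$. Let $F_i$ and $G_i$ be the times it has spent serving them. By the functional strong law and the Arzelà–Ascoli theorem, almost surely every subsequence has a further subsequence along which the scaled processes converge uniformly over the round. We keep the same symbols for the limit. It is Lipschitz, has $Z(0)=1$, and satisfies the following at almost every time.

(F1) The flows balance:
$$U_i'=A_i'-F_i'/\tau,\qquad V_i'=B_i'-G_i',\qquad\sum_iA_i'=\lambda N,\qquad\sum_iB_i'=\frac q\tau\sum_iF_i'.$$

(F2) We have $F_i'+G_i'\le1$, with equality if $Q_i>0$. A passing server with $U_i>0$ has $F_i'=1$. A holding server with $V_i>0$ has $G_i'=1$.

(F3) Of each of the two dispatch streams:

- any one server receives a fraction at most $d/N$;
- a set of $s<N$ queues strictly shorter than all the others receives a fraction at least $s/(N-1)$;
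- a set of $s<N$ queues strictly longer than all the others receives a fraction at most $s(s-1)/(N(N-1))$.

To see (F3), note that every $d$-subset is sampled by the same fraction of each stream, and that strict inequalities between limiting queue lengths persist locally. The longer set is chosen only if it contains the whole sample. The shorter set is chosen whenever it meets the sample, which has probability at least
$$\frac{s(2N-s-1)}{N(N-1)}\ge\frac s{N-1}.$$

We use three consequences. First, (F1) gives
$$Z'=-N(1-\rho)+\sum_i(1-F_i'-G_i')\le N.\tag{11}$$
Second, a passing server with $U_i>0$ has $U_i'\le d\lambda-1/\tau\le-1/(2\tau)$. It therefore clears its first executions within time $2\tau U_i$, and keeps $U_i=0$ while it passes. Third, at almost every time, the queues attaining $\min_iQ_i$ all have the derivative of that minimum. The same holds for the maximum.

*Phase 1.* Since $U_i(0)\le\lambda/\rho$, all the $U_i$ vanish by time $2a/\rho\le1$. From then on, $F_i'\le da$ and $\sum_iB_i'=bN$. When the queues are not all equal, (F3) gives
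$$(\min_iQ_i)'\ge\frac{bN}{N-1}-1\ge0,\qquad(\max_iQ_i)'\le\frac{N-2}{N-1}-1+da\le-\frac1{2N}.\tag{12}$$
At time $1$ we have $\max_iQ_i\le Z\le N+1$. The queues are therefore equal by time $t_1$. The phase ends with $U_i=0$ and $V_i=v$ for all $i$, and (11) gives
$$Nv\ge1-N(1-\rho)t_1>0.$$

*Phase 2.* Every $V_i$ stays positive, so no first execution is served and no second execution is dispatched. By (F3), whenever the queues differ, the shortest grow faster than the longest. The queues thus remain equal. The phase ends with
$$V_i=(1-\delta)v,\qquad U_i=\lambda\delta v.$$

*Phase 3.* Throughout this phase $V_N\ge\delta v$, so $G_N'=1$ and $U_N\ge\lambda\delta v$. The other servers clear their first executions within time $2a\delta v\le\delta v$.

Consider the first $\delta v$ time units of the phase. At most $2\lambda N\delta v$ first executions end in that time. Server $N$ therefore receives at most $2d\delta v$ second executions, and it receives at most $d\lambda\delta v$ first executions. At the end of that time, $V_i\ge(1-2\delta)v$ for $i<N$.

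For the rest of the phase, (11) gives
$$Q_i=V_i\le Z\le2Nv<\lambda\delta v\le Q_N\qquad(i<N).$$
By (F3), server $N$ receives nothing. Hence $\sum_iB_i'=bN$, and the first bound in (12) shows that $\min_{i<N}V_i$ does not decrease. The phase ends with
$$V_i\ge(1-2\delta)v>\frac v2\quad(i<N),\qquad V_N\le(2d+1)\delta v,\qquad U_N\le(d+1)\lambda\delta v.$$

*Phase 4.* The servers $i<N$ have $V_i>0$ throughout, so they serve no first execution. Server $N$ receives at most $d\lambda v/2$ new first executions, and so serves at most $\lambda mv$ in all. These take time at most $amv$. They create at most $mv$ second executions, of which server $N$ receives a fraction at most $d/N$. Its busy time is therefore at most
$$(2d+1)\delta v+\Big(a+\frac dN\Big)mv=\frac v2-\kappa v.$$
So server $N$ is idle for time at least $\kappa v$.

Phases 2 to 4 last at most $2v$ in total. By (10) and (11), $Z$ stays bounded away from zero during the round, and it ends at a value at least
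$$Nv-2Nv(1-\rho)+\kappa v\ge g.$$

**Instability.** These conclusions hold for every limit of every sequence of starting states. Along any such sequence, almost surely the network does not empty during the round once $z$ is large, and the final value of $Z/z$ has lower limit at least $g>1$.

Now restore the stopping rule. By Fatou's lemma, there is $z_0>0$ with the following property. Any round that starts with $Z=z\ge z_0$ has expected duration at least $z$, and the expected final value of $Z$ is at least $z$.

Start a round with $Z_0>z_0$. Let $Z_k$ be the value of $Z$ after $k$ rounds, and let $\nu=\inf\{k:Z_k<z_0\}$. Then $(Z_{k\wedge\nu})$ is a submartingale, and
$$\mathbb E[T]\ge\sum_{k\ge0}\mathbb E\big[Z_k\,\mathbb I_{\{\nu>k\}}\big].$$
If $\mathbb E[T]$ were finite, the terms of this series would tend to zero. We would then have
$$Z_0\le\mathbb E[Z_{k\wedge\nu}]\le z_0+\mathbb E\big[Z_k\,\mathbb I_{\{\nu>k\}}\big]\longrightarrow z_0,$$
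a contradiction. Hence $\mathbb E[T]=\infty$.

Finally, start the network empty. With positive probability, the first round receives enough arrivals that the network never empties and the round ends with $Z>z_0$. Therefore $\mathbb E[\zeta]=\infty$. ∎
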